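# Three Prices for Learning the Prior in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent solves $m$ bandit tasks of $n$ rounds each, drawn from a Gaussian prior with an unknown mean. Basu et al. (2021) attribute a regret of $\tilde O(\sqrt{mn})$ to learning this mean, in multi-armed bandits, semi-bandits, and linear bandits alike. We measure this price against the best policy that knows the prior, and determine its worst-case order in well-conditioned problems up to logarithmic factors. The three models have different prices: $\sqrt m$, $\min\{\sqrt{mn},m^{2/3}\}$, and $\min\{n\sqrt m,m^{2/3}\}$, respectively. The lower bounds hold for all agents and use one, two, and five dimensions. The upper bounds show that the price stops growing polynomially with the horizon once the tasks are long.

## 1 Introduction

We study the cost of not knowing the distribution of a sequence of bandit tasks. In the model of Kveton et al. [10] and Basu et al. [1], a meta-parameter $\mu_*$ is drawn once from a known meta-prior. Each of $m$ tasks then draws its parameter from $\mathcal N(\mu_*,\Sigma_0)$ and lasts $n$ rounds. Basu et al. bound the Bayes regret of their algorithm AdaTS by three terms: roughly $m$ times a per-task bound, a forced-exploration cost linear in $m$, and $\tilde O(\sqrt{mn})$ for learning $\mu_*$.

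How far can the last two terms be improved? The decomposition does not say, because its first term is only an upper bound on the regret of an oracle that knows $\mu_*$. Slack in that term can hide the entire cost of learning. We therefore subtract the regret of the *optimal* oracle, and call the smallest attainable difference the *price* of learning the prior. Its worst-case order, up to logarithmic factors, is as follows.

| Model | Term for learning $\mu_*$ in [1] | Price |
|---|---|---|
| Gaussian bandit (idling allowed) | $\sqrt{mn}$ | $\sqrt m$ |
| Semi-bandit | $\sqrt{mn}$ | $\min\{\sqrt{mn},\,m^{2/3}\}$ |
| Linear bandit | $\sqrt{mn}$ | $\min\{n\sqrt m,\,m^{2/3}\}$ |

The table rests on three contributions. First, we construct a semi-bandit with two independent arms where $\sqrt{mn}$ is unavoidable for $n\le m^{1/3}$. This is not the familiar lower bound for a single task of length $mn$, since our tasks differ by at least the reward noise. Second, we construct a linear bandit whose price exceeds $\sqrt{mn}$ by a factor of $\sqrt n$. The theorems of [1] are not contradicted, but their term for learning $\mu_*$ does not bound the price. Third, we prove matching upper bounds in all three models, with no term linear in $m$.

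## 2 Setting

We write $e_k$ for a standard basis vector, $\|\cdot\|$ for the Euclidean or operator norm, and $y^+=\max\{y,0\}$. The letters $c$ and $C$ denote positive universal constants that may change between lines. We let $\ell=\max\{1,\log n\}$.

The environment draws $\mu_*\sim\mathcal N(\mu_q,\Sigma_q)$ and then, independently in each task, $\theta\sim\mathcal N(\mu_*,\Sigma_0)$. The matrix $\Sigma_q$ may be singular. The action set $\mathcal A\subset\mathbb R^d$ is finite, action $a$ has mean reward $a^\top\theta$, and $A_*$ is the best action. All observation noise is independent $\mathcal N(0,1)$. The agent knows everything except $\mu_*$ and the task parameters.

- In a *linear bandit*, action $a$ returns a noisy value of $a^\top\theta$. We set $G(a)=aa^\top$.
- In a *semi-bandit*, $\mathcal A\subseteq\{0,1\}^d$ is a family of sets of arms, and $\Sigma_0$ and $\Sigma_q$ are diagonal. Action $a$ returns a noisy value of $\theta_k$ for each $k\in a$. We set $G(a)=\mathrm{diag}(a)$.
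- A *Gaussian bandit* is a semi-bandit whose actions contain at most one arm.

As in the semi-bandits of [1], $\mathcal A$ may contain the empty action $0$, which we call *idling*.

**Assumption 1.** The problem is *$\kappa$-regular* for some $\kappa\ge2$. This means that $d$, $\|\mu_q\|$, $\|\Sigma_q\|$, $\|\Sigma_0\|$, $\|\Sigma_0^{-1}\|$, and $\max_a\|a\|$ are at most $\kappa$, and that some actions $a_1,\dots,a_d$ satisfy $\sum_iG(a_i)\succeq I/\kappa$.

The conditions on the actions are those of [1] after rescaling. The bound on $\|\Sigma_0^{-1}\|$ says that the tasks differ in every direction. We write $X\lesssim Y$ for $X\le(\kappa\log(3mn))^CY$. The table refers to polylogarithmic $\kappa$.

A *policy* $\pi$ acts in one task. When $\theta\sim\mathcal N(\mu,\Sigma_0)$, its expected total reward is $V(\pi,\mu)$ and its regret is $R(\pi,\mu)=n\mathbb E[A_*^\top\theta]-V(\pi,\mu)$. Backward induction gives a deterministic policy $\pi_\mu$ that is optimal from every history. Its value and regret are $V^*(\mu)$ and $R^*(\mu)$. The best value of a policy with first action $a$ is $V_a(\mu)$. The *loss* of $\pi$ is $D(\pi,\mu)=V^*(\mu)-V(\pi,\mu)$.

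An *agent* chooses the policy $\pi_s$ for task $s$ based on the earlier tasks. With $R(m,n)$ denoting its Bayes regret, the price is
$$\mathcal P(m,n)=\inf_{\text{agents}}R(m,n)-m\,\mathbb E[R^*(\mu_*)]=\inf_{\text{agents}}\sum_{s=1}^m\mathbb E[D(\pi_s,\mu_*)].$$

Finally, a task history $H$ with actions $A_1,\dots,A_n$ carries the information
$$J=\Sigma_0^{-1}-\Sigma_0^{-1}\Big(\Sigma_0^{-1}+\sum_tG(A_t)\Big)^{-1}\Sigma_0^{-1}$$
about $\mu_*$. If $\Sigma_0$ is diagonal and its $k$-th entry is $1$, then $J_{kk}=1-\mathrm{Var}(\theta_k\mid H,\mu_*)\le1$. We write $N=\sum_tA_t$, so that $N_k$ counts the pulls of arm $k$ in a semi-bandit.

## 3 Algorithm

Before task $s$, the meta-posterior is a Gaussian $\mathcal N(\hat\mu_s,S_s)$. We drop the index $s$ when the task is fixed. Our algorithm combines two routines.

**Sample** draws $\tilde\mu\sim\mathcal N(\hat\mu,S)$ and runs $\pi_{\tilde\mu}$. This is MetaTS [10] with the optimal policy in place of Thompson sampling.

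**Imitate** treats $\mu_*$ as a noisy measurement of $\theta$, and spends a few pulls to produce a measurement with the same law. Write $\mu_*=\hat\mu+S^{1/2}z$ for $z\sim\mathcal N(0,I)$. Then $z\mid\theta\sim\mathcal N(\Lambda(\theta-\hat\mu),\Omega)$, where
$$\Lambda=S^{1/2}(\Sigma_0+S)^{-1},\qquad\Omega=(I+S^{1/2}\Sigma_0^{-1}S^{1/2})^{-1}\succeq I/(1+\kappa^2).$$
The routine starts with a *sweep*, which plays each of $a_1,\dots,a_d$ in turn, $r$ times over. The resulting least-squares estimate is $X\sim\mathcal N(\theta,\Xi)$ with $\Xi\preceq\kappa I/r$. We choose $r\lesssim1$ so that $\Omega'=\Omega-\Lambda\Xi\Lambda^\top\succeq\Omega/2$. The routine then computes
$$y=\Omega'^{-1/2}\Lambda(X-\hat\mu),\qquad Z\sim\mathcal N(y,I),\qquad\mu'=\hat\mu+S^{1/2}\Omega'^{1/2}Z,$$
and runs $\pi_{\mu'}$ from an empty history until the task ends.

When $S$ is small, $Z$ barely depends on the sweep, which can then usually be skipped.

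**Proposition 1.** *Let $\|\hat\mu\|\lesssim1$. The expected loss of Imitate is $\lesssim1$. It has a variant, LazyImitate, whose expected loss is $\lesssim\|S\|^{1/2}+1/m$.*

The variant is defined and the claim is proved in Appendix D.1.

> **Algorithm 1.** Use Imitate in tasks $1,\dots,m_0$. In all later tasks, use one fixed routine, either Sample or LazyImitate.

## 4 Regret Bounds

### 4.1 Generic Lower Bound

In our hard problems, only one coordinate $k$ of $\mu_*$ is unknown. We write $x$ in place of $\mu_q+xe_k$. The oracle changes a decision abruptly at $x=0$, and policies with a low loss learn little about $x$.

**Lemma 2.** *Let $\alpha>0$ and $\gamma,x_0\in(0,1]$, and let $F$ be an event of the task history. Suppose that every policy $\pi$ and every $x\in(0,x_0]$ satisfy*
$$D(\pi,-x)\ge\gamma x\,\mathbb P_{-x}(F),\qquad D(\pi,x)\ge\gamma x\,\mathbb P_x(F^c),\tag{1}$$
$$\mathbb E_{-x}[J_{kk}]\le\alpha+2D(\pi,-x).\tag{2}$$
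*Let $x_*=\min\{x_0,(\alpha m)^{-1/2},m^{-1/3}\}$. If $\Sigma_q=\sigma_q^2e_ke_k^\top$ with $\sigma_q\ge x_*$, then $\mathcal P(m,n)\ge c\gamma mx_*^2/\sigma_q$.*

Here $\alpha$ is the information that a task provides for free. It is roughly $1$, $1/n$, and $1/n^2$ in our three examples. Further information must be paid for, which leads to $m^{2/3}$. We take $\sigma_q=x_*$ unless stated otherwise.

*Proof.* Fix an agent and $x\in(0,x_*]$, and let $\mathcal L(\pm x)$ be its total expected loss at $\pm x$. Suppose that $\mathcal L(-x)\le xm$. By Lemma 7(c) in Appendix A, the chain rule, and (2), the laws of the entire interaction satisfy
$$\mathrm{KL}(\mathbb P_{-x}\|\mathbb P_x)\le2x^2(\alpha m+2xm)\le6.$$
The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any event $E$. Applying it to $F$ in each task and using (1) gives $\mathcal L(-x)+\mathcal L(x)\ge c\gamma xm$. This also holds when $\mathcal L(-x)>xm$. Now integrate over $(0,x_*]$, where the meta-prior density is at least $c/\sigma_q$. ∎

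All problems constructed below are $O(\ell^6)$-regular.

### 4.2 Gaussian Bandit

**Theorem 3 (Gaussian bandit).** *For all $m$ and $n$, there is a problem with one arm and idling such that $\mathcal P(m,n)\ge c\sqrt m$.*

*Proof.* Let $\mathcal A=\{0,1\}$ and $\Sigma_0=1$. By Lemma 7(a), $V_1$ is convex with slope at least $1$. Let $\mu_q$ be its root. Since $\mu\le V_1(\mu)\le\mu+n\mathbb E[\theta^+]$, we have $|\mu_q|\le1+\sqrt{2\ell}$.

Let $F$ be the event that the arm is ever pulled. Initial idle rounds can be moved to the end of the task, so $V(\pi,x)\le\mathbb P(F)V_1(x)$ and $V^*=V_1^+$. Thus Lemma 2 applies with $\alpha=\gamma=x_0=1$. ∎

This problem belongs to all three models. In the next two theorems, we may therefore assume that $n$ exceeds a large universal constant.

### 4.3 Semi-Bandit with Gaussian Rewards

**Theorem 4 (Semi-bandit).** *For all $m$ and $n$, there is a semi-bandit with at most two arms and three actions such that*
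$$\mathcal P(m,n)\ge c\min\{\ell^{-3/4}\sqrt{mn},\,m^{2/3}\}.$$
*The bound also holds for this problem under linear bandit feedback.*

The proof is in Appendix B. Arm 1 is a long shot that succeeds in about one task out of $n$. Arm 2 is an add-on that can only be pulled together with arm 1. After a success, the add-on may be used for nearly $n$ rounds, so its prior mean has a constant effect on whether the long shot is worth trying. But good policies observe it in only about $m/n$ tasks, and each task supplies at most one draw from its prior.

The example has two further consequences. First, independent copies give a semi-bandit with $K$ arms, actions of size up to $L=K$, and price $\tilde\Omega(\sqrt{KLmn})$ for $n\le m^{1/3}$. This is the term in Theorem 6 of [1].

Second, forced exploration is needed to reach $m^{2/3}$. Consider agents that only run policies optimal for some $|x|\le1$. With $\sigma_q$ of order $\sqrt{n/m}$, up to logarithms, they lose $\tilde\Omega(\sqrt{mn})$ for all $n\le m$.

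### 4.4 Linear Bandit with Gaussian Rewards

**Theorem 5 (Linear bandit).** *For all $m$ and $n$, there is a linear bandit with $d\le5$ and $O(n\ell)$ actions such that*
$$\mathcal P(m,n)\ge c\,\ell^{-5}\min\{n\sqrt m,\,m^{2/3}\}.$$

The proof is in Appendix C. The oracle measures a target once, with either a cheap probe or an accurate one. It then aims at its estimate under a quadratic penalty of about $1/n$ per round. The better probe depends on the mean curvature of the penalty, which is the unknown coordinate.

Repeating one action would normally give information $n\cdot n^{-2}$ about the curvature. A task-specific reward offset prevents this averaging and leaves only $n^{-2}$. The agent can cancel the offset by varying its aim, but then it pays the penalty.

A narrow meta-prior is the hardest case in these examples, but the price is polynomial without it. With $\sigma_q=1$, Lemma 2 gives $\tilde\Omega(\min\{n,m^{1/3}\})$ for semi-bandits and $\tilde\Omega(\min\{n^2,m^{1/3}\})$ for linear bandits.

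### 4.5 Matching Upper Bounds

**Theorem 6.** *In every $\kappa$-regular problem, Algorithm 1 can be configured so that its total expected loss, and hence $\mathcal P(m,n)$, is*

- *$\lesssim\min\{n\sqrt m,m^{2/3}\}$ in a linear bandit,*
- *$\lesssim\min\{\sqrt{mn},m^{2/3}\}$ in a semi-bandit,*
- *$\lesssim\sqrt m$ in a Gaussian bandit, with or without idling.*

The proof is in Appendix D. The bounds do not depend on $|\mathcal A|$. Because they hold against the optimal oracle, they also hold against Thompson sampling with the true prior.

The last case shows that Theorem 4 needs actions with two arms. When arms are pulled one at a time, an arm can substantially affect the decisions of the oracle only if the oracle is likely to observe it (Lemma 9).

## 5 Related Work

The closest work is Basu et al. [1], who reduced the $\tilde O(\sqrt m\,n^2)$ term of Kveton et al. [10] to $\tilde O(\sqrt{mn})$. Hong et al. [8] and Guan and Xiong [7] extended and sharpened bounds on the total Bayes regret in this model, and the former point out the lack of a matching lower bound. These bounds do not isolate the difference from the optimal oracle.

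Bastani et al. [2] and Peleg et al. [13] do bound a difference of two regrets, by $\tilde O(\sqrt{mn})$, in related models with a fixed unknown prior. Their comparator is a given algorithm with the true prior that also performs forced exploration in every task. Their prior-alignment argument uses early observations to match the posteriors of two agents, and is the nearest precedent for Imitate. Simchowitz et al. [14] prove tight bounds on the sensitivity of Thompson sampling and related algorithms to a wrong prior. Their lower bounds concern those algorithms, whereas ours cover all agents.

Several of our tools are classical. The exponent $2/3$ for costly information is known from partial monitoring [6]. Imitate is a comparison of experiments in the sense of Blackwell [4]. Our analysis of Sample starts from the exchangeability argument of Osband et al. [12] and uses the usual log-determinant potential [11]. Lemma 8 combines a standard UCB analysis [9] with the isolation argument for winner gaps [3]. Appendix D.4 uses a discrete version of Khas'minskii's lemma [5].

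## 6 Conclusions

We determine how the price of learning a Gaussian prior mean depends on the number and length of the tasks. The rate $\sqrt{mn}$ can be improved to $\sqrt m$ in multi-armed bandits. For $n\le m^{1/3}$, it is tight in semi-bandits and can be too small in linear bandits. For longer tasks, both of these models have price $m^{2/3}$.

Several questions remain. Our bounds are tight in $m$ and $n$, but the upper bounds have an unoptimized polynomial dependence on $\kappa$, and thus on $d$. They do not cover singular $\Sigma_0$. Algorithm 1 calls a Bayes-optimal policy, so we make no claim about computational efficiency. Finally, Theorem 3 uses idling, and the price in multi-armed bandits without it may be lower.

## References

[1] S. Basu, B. Kveton, M. Zaheer, and C. Szepesvári. No regrets for learning the prior in bandits. NeurIPS, 2021.

[2] H. Bastani, D. Simchi-Levi, and R. Zhu. Meta dynamic pricing: Transfer learning across experiments. arXiv:1902.10918.

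[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 2006.

[4] D. Blackwell. Equivalent comparisons of experiments. Annals of Mathematical Statistics, 1953.

[5] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and Its Applications, 1959.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.

[7] J. Guan and H. Xiong. Improved Bayes regret bounds for multi-task hierarchical Bayesian bandit algorithms. NeurIPS, 2024.

[8] J. Hong, B. Kveton, M. Zaheer, and M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.

[9] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[10] B. Kveton, M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier, and C. Szepesvári. Meta-Thompson sampling. ICML, 2021.

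[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[13] A. Peleg, N. Pearl, and R. Meir. Metalearning linear bandits by prior update. AISTATS, 2022.

[14] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

## A Preliminaries

Let $\bar\Phi$ be the standard normal tail. Its hazard rate at $t$ is at most $t^++1$, so
$$\bar\Phi(z-u)\le e^{(z+1)u}\,\bar\Phi(z)\qquad\text{for }z,u\ge0.\tag{3}$$

**Lemma 7.**

*(a) $V_a$ is convex. If $\pi$ attains $V_a(\mu)$, then $\mathbb E_\mu^\pi[N]$ is a subgradient at $\mu$.*

*(b) The gradient of $R(\pi_\mu,\cdot)$ at $\mu$ is $\nabla(\mu):=\mathbb E^{\pi_\mu}_\mu[nA_*-N]$.*

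*(c) For any policy, the laws of the task history satisfy $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu+\delta})=\frac12\mathbb E_\mu[\delta^\top J\delta]$.*

*Proof.* Let $\pi^\delta$ be the policy that shifts each observation as if $\theta$ were $\theta+\delta$, and passes it to $\pi$. It has the same first action as $\pi$, and
$$V(\pi^\delta,\mu)=V(\pi,\mu+\delta)-\delta^\top\mathbb E^\pi_{\mu+\delta}[N].$$
Taking $\pi$ to attain $V_a(\mu+\delta)$ gives a supporting hyperplane at $\mu+\delta$, which proves (a).

For $\pi=\pi_\mu$, the right-hand side is smooth in $\delta$ and maximal at $\delta=0$. Hence $V(\pi_\mu,\cdot)$ has gradient $\mathbb E[N]$ at $\mu$. The gradient of $\mathbb E_\mu[A_*^\top\theta]$ is $\mathbb E_\mu[A_*]$, and (b) follows.

For (c), the log-likelihood of $H$ is quadratic in $\mu$. Its gradient $\Sigma_0^{-1}(\mathbb E_\mu[\theta\mid H]-\mu)$ has mean zero, and its Hessian is $-J$. ∎

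## B Proofs for Section 4.3: Semi-Bandit

The argument applies to both kinds of feedback. Let $n$ be large, $\mathcal A=\{0,e_1,e_1+e_2\}$, and
$$\theta_1\sim\mathcal N(-\ell z,\ell^2),\qquad\theta_2\sim\mathcal N(x-2,1)$$
independently, where $|x|\le1$ and $z\in[1,2\sqrt\ell]$ is chosen below. Let $p=\mathbb P(\theta_1\ge0)=\bar\Phi(z)\ge n^{-3}$. The best mean reward is $f=(\theta_1+\theta_2^+)^+$.

**The value of trying arm 1.** Suppose that the first action is $e_1$. Call its outcome *promising*, and denote this event by $\mathcal H$, if the posterior mean of $\theta_1$ is at least $-4\sqrt\ell$. The posterior variance is at most $1$. By the symmetry of the posterior and (3),
$$\mathbb P(\mathcal H)\le2\,\mathbb P(\theta_1\ge-4\sqrt\ell)\le Cp.$$
Since $\mathbb E[\theta_1^+]\le\ell p$, it follows that $\mathbb E[(|\theta_1|+|\theta_2|)\mathbb 1_{\mathcal H}]\le C\ell p$.

After an unpromising outcome, both nonzero actions have posterior mean at most $-4\sqrt\ell$ and variance at most $2$. The posterior mean of $f$ is then at most $2n^{-4}$. Together with $f\ge\theta_2^+\mathbb 1\{\theta_1\ge0\}$, this gives $cp\le\mathbb E_x[f]\le C\ell p$.

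Consider the policy that idles after an unpromising outcome. After a promising one, it plays each nonzero action $\lceil n^{2/3}\rceil$ times and then commits to the empirically best of the three actions. Its regret in rounds $2,\dots,n$ is at most $C\ell pn^{2/3}$. Therefore,
$$0\le-\ell z+(n-1)\mathbb E_x[f]-V_{e_1}(x)\le C\ell pn^{2/3}.\tag{4}$$

**Choice of $z$.** By (4), $V_{e_1}(0)$ is positive for $z=1$ and negative for $z=2\sqrt\ell$. It is continuous in $z$, so we fix $z$ such that $V_{e_1}(0)=0$. Then (4) and the bounds on $\mathbb E_x[f]$ give
$$c\le np\le C\ell^{3/2}.$$
In particular, the right-hand side of (4) is $o(1)$.

The function $f$ is nondecreasing in $\theta_2$ and equals $\theta_1+\theta_2^+$ when $\theta_1\ge0$. Hence $\mathbb E_0[f]-\mathbb E_{-1}[f]\ge cp$, and $V_{e_1}(-1)\le-\gamma$ for a universal $\gamma\in(0,1]$. By convexity,
$$V_{e_1}(-x)\le-\gamma x,\qquad V_{e_1}(x)\ge\gamma x\qquad\text{for }x\in[0,1].\tag{5}$$

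**Arbitrary policies.** Let $F$ be the event that a nonzero action is played. Let $q$ be the probability that the first such action is $e_1+e_2$. Let $q'$ be the probability that it is $e_1$, its outcome is unpromising, and arm 2 is pulled later.

Both of these behaviors are costly. By (4),
$$V_{e_1+e_2}(x)\le-\ell z-1+(n-1)\mathbb E_x[f]\le V_{e_1}(x)-\tfrac12.$$
After an unpromising outcome, idling forever is worth $0$, while any other continuation is worth at most $-4\sqrt\ell+2n^{-3}\le-1$. Moving initial idle rounds to the end, we obtain
$$V(\pi,x)\le\mathbb P(F)V_{e_1}(x)-q/2-q',\qquad V^*(x)=V_{e_1}(x)^+.\tag{6}$$
Now (5) and (6) imply (1). Since $J_{22}=0$ unless arm 2 is pulled,
$$\mathbb E_x[J_{22}]\le Cp+q+q'\le C\ell^{3/2}/n+2D(\pi,x).$$
Lemma 2 with $\alpha=C\ell^{3/2}/n$ and $x_0=1$ proves Theorem 4. ∎

**The two consequences.** In a product of $K/2$ independent copies, the other copies only supply independent randomness to each copy. Hence the prices add.

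By (6), a policy that is optimal for some $|x|\le1$ has $q=q'=0$. It then has $q=q'=0$ at every $x$, because neither probability depends on $x$. For agents restricted to such policies, (2) holds without its last term. The proof of Lemma 2 then applies with $x_*=\min\{1,(\alpha m)^{-1/2}\}$.

## C Proofs for Section 4.4: Linear Bandit

For $n>m^{1/3}$, Theorem 5 follows from Theorem 4. So let $n$ be large and $n\le m^{1/3}$.

**Construction.** Let $\Sigma_0=\mathrm{diag}(1,1,1,1,2)$ and $\mu=(0,0,x-\ell^6,-c_4,-c_5)$, where $|x|\le2$. We recenter $x$ at the end. There are three kinds of actions:

- *probes* $b_i=\ell e_2+e_i$, for $i\in\{4,5\}$;
- *audits* $e_3$ and $e_2+e_3$;
- *work actions* $w(u)=e_1+\frac{\ell^3}{n}(2ue_2+\ell^{-6}u^2e_3)$, for $u\in\frac1n\mathbb Z\cap[-\ell,\ell]$.

Each basis vector is a combination of the probes, audits, and $w(0)$ with coefficients $O(\ell)$. Thus the problem is $O(\ell^6)$-regular.

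One probe $b_i$ reduces the variance of $\theta_2$ to $v_i$, where $v_4=2/(2+\ell^2)$ and $v_5=3/(3+\ell^2)$. Set
$$g=\ell^3\tfrac{n-1}{n},\qquad h=1-x\ell^{-6},\qquad c_5=\ell^2,\qquad c_4=\ell^2+g(v_5-v_4),$$
$$U_i(x)=g(1-v_i)/h-c_i.$$
We will see that $U_i$ approximates $V_{b_i}$.

We subtract $\theta_1$ from the mean reward in every round, which changes no policy value. With $\xi=\theta_3-\mathbb E[\theta_3]$, action $w(u)$ then earns
$$\tfrac{\ell^3}{n}\big(2u\theta_2-hu^2+\ell^{-6}u^2\xi\big).$$
When all coordinates of $\theta$ are within $\ell/4$ of their means, a work action earns at most $\ell^5/n$, a probe at most $-\ell^2/2$, and an audit at most $-\ell^6/2$. The opposite event has probability $e^{-\Omega(\ell^2)}$ and contributes $O(n^{-10})$ to each expectation below.

**Removing audits.** Let $\pi'$ follow $\pi$ until $\pi$ first selects an audit, and play $w(0)$ from then on. By the above bounds and $J_{33}\le1$,
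$$D(\pi,x)\ge D(\pi',x)+\mathbb P(\text{audit})-O(n^{-10}),\qquad\mathbb E^\pi[J_{33}]\le\mathbb E^{\pi'}[J_{33}]+\mathbb P(\text{audit}).\tag{7}$$
We now consider a policy without audits.

**Posterior variances.** Let $\zeta$ and $v$ be the posterior mean and variance of $\theta_2$ at the end of the task. Let $M$ be the number of probes and $b_I$ be the first of them, with $I=5$ if $M=0$. With sums running over work rounds, define
$$W=\sum_t(u_t-\zeta/h)^2,\qquad\omega=4\ell^6(\ell^2+W)/n^2.$$
Let $u_0$ be the projection of $\zeta/h$ onto $[-\ell,\ell]$, so that $\sum_t(u_t-u_0)^2\le W$. We use the identity
$$\frac{1}{\mathrm{Var}(\theta_j\mid H)}=\min_{y:\,y_j=1}\Big\{y^\top\Sigma_0^{-1}y+\sum_{t=1}^n(A_t^\top y)^2\Big\}.$$
For $j=3$, take $y=e_3-\frac{u_0^2}{n\ell^3}e_1$. For $j=2$, take $y=e_2-\frac{2\ell^3u_0}{n}e_1+y_Ie_I$ and optimize $y_I$. This yields
$$J_{33}\le\ell^{-10}\omega,\qquad v\ge1-\omega\ \text{ if }M=0,\qquad v\ge v_I-\omega\ \text{ if }M=1.\tag{8}$$

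**Upper bound on the value.** Conditioning on $H$, the work rounds earn in expectation
$$\frac{\ell^3}{n}\mathbb E\big[(n-M)\zeta^2/h-hW\big]+\frac{1}{n\ell^3}\mathbb E\Big[\mathbb E[\xi\mid H]\sum_tu_t^2\Big].$$
Here $\mathbb E[\zeta^2]=\mathbb E[1-v]$ and $\mathbb E[\mathbb E[\xi\mid H]^2]=\mathbb E[J_{33}]$. By (8), the second term is at most $\ell^{-6}\sqrt{\mathbb E[\omega]}$. In the first term, we use $n-M\le n-1+\mathbb 1\{M=0\}$. The indicator contributes at most $\mathbb P(M=0)+O(n^{-10})$.

The coordinates $\theta_4$ and $\theta_5$ are unobserved before the first probe, and $\ell\theta_2-\theta_1$ has mean zero. So the first probe earns in expectation
$$-\mathbb E[c_I\mathbb 1\{M\ge1\}]-\mathbb E[(\ell\theta_2-\theta_1)\mathbb 1\{M=0\}].$$
Adding the later probes, we get
$$V(\pi,x)\le\mathbb E[Y]-\tfrac{\ell^3h}{n}\mathbb E[W]+\ell^{-6}\sqrt{\mathbb E[\omega]}+O(n^{-10}),$$
where
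$$Y=g(1-v)/h+\ell^2\mathbb 1\{M=0\}-c_I\mathbb 1\{M\ge1\}-\tfrac{\ell^2}{2}\mathbb 1\{M\ge2\}.$$
We claim that $Y\le U_I-\mathbb 1\{M\ne1\}+2\ell^3\omega$. For $M=1$, this follows from (8). For $M=0$, it follows from (8) and $U_I\ge\ell^3/2$. For $M\ge2$, it follows from $v\ge0$ and $gv_I/h=O(\ell)$. Moreover,
$$2\ell^3\mathbb E[\omega]+\ell^{-6}\sqrt{\mathbb E[\omega]}\le\tfrac{3}{n\ell^3}(\ell^2+\mathbb E[W]).$$
Hence
$$V(\pi,x)\le\mathbb E[U_I(x)]-\mathbb P(M\ne1)-\tfrac{\ell^3}{2n}\mathbb E[W]+\tfrac1{2n}.\tag{9}$$

Conversely, play $b_i$ once and then repeat the work action whose $u$ is nearest to $\mathbb E[\theta_2\mid\text{probe}]/h$. This earns at least $U_i-1/n$. Together with (7) and (9), we have $|V_{b_i}-U_i|\le1/n$ on $[-2,2]$. We also have, for policies without audits,
$$D(\pi,x)\ge\mathbb P(M\ne1)+\tfrac{\ell^3}{2n}\mathbb E[W]-\tfrac2n.\tag{10}$$

**Condition (2).** By (8) and (10), $\mathbb E[J_{33}]\le\frac12n^{-2}+D(\pi,x)$ without audits. By (7), condition (2) holds for all policies with $\alpha=n^{-2}$, throughout $|x|\le2$.

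**Condition (1).** The first action is independent of $\theta$, so we condition on it. If it is $w(u_1)$ and there are no audits, then
$$\mathbb E[W]\ge\mathbb E[(u_1-\zeta/h)^2]\ge\mathbb E[1-v]/h^2\ge\mathbb P(M=1)/2.$$
By (10) and (7), every policy that does not start with a probe therefore loses at least $1/n$.

It remains to compare the two probes. The function $V_{b_i}$ is convex and within $1/n$ of $U_i$, and $|U_i''|\le1$. Difference quotients with step $n^{-1/2}$ show that its one-sided derivatives on $[-1,1]$ are within $3n^{-1/2}$ of $U_i'$. Also,
$$U_4-U_5=g(v_5-v_4)(1/h-1)$$
vanishes at $0$ and has derivative $(1+o(1))\ell^{-5}$. So $V_{b_4}-V_{b_5}$ increases at rate at least $\gamma=\ell^{-5}/2$ on $[-1,1]$, and has a root that is $o(1)$.

Place $\mu_q$ at this root and let $F=\{A_1=b_4\}$. Then (1) holds with $x_0=1/n$. Since $x_0\ge m^{-1/3}$, Lemma 2 proves Theorem 5. ∎

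## D Proofs for Section 4.5: Upper Bounds

A quantity is *negligible* if it is at most $(\kappa mn)^{-C'}$, where $C'$ can be made any constant by increasing the exponent hidden in $\lesssim$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All variables below have second moments polynomial in $\kappa mn$. By the Cauchy–Schwarz inequality, the complements contribute negligible additive terms, which we omit.

W.o.p., all parameters, posterior means, and posterior samples have norm $\lesssim1$. We use $\rho$ for a sufficiently large quantity with $1\le\rho\lesssim1$.

### D.1 Proof of Proposition 1

By construction, $\Omega'^{1/2}Z\mid\theta\sim\mathcal N(\Lambda(\theta-\hat\mu),\Omega)$. Thus $(\mu',\theta)$ has the law of $(\mu_*,\theta)$, and a full run of $\pi_{\mu'}$ has regret $\mathbb E[R^*(\mu_*)]$. Truncating the run cannot increase its regret, and the sweep adds $\lesssim1$. This proves the first claim.

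W.o.p., $\|y\|\le\rho\|S\|^{1/2}$ and a standard normal vector has norm at most $\rho$. Let $p=2\rho^2\|S\|^{1/2}$. If $p\ge1$, LazyImitate is Imitate.

Otherwise, for such $y$, the density of $\mathcal N(y,I)$ on the ball of radius $\rho$ is at least $1-p$ times that of $\mathcal N(0,I)$. Hence
$$\mathcal N(y,I)=(1-p')\nu+p'\nu_y.$$
Here $\nu$ is the standard normal law conditioned on the ball and $\nu_y$ is a probability measure. The weight $p'$ does not depend on $y$ and exceeds $p$ negligibly.

With probability $1-p'$, LazyImitate skips the sweep and draws $Z\sim\nu$. Otherwise it sweeps and draws $Z\sim\nu_y$, or sets $Z=0$ if $y$ is too large. The law of $(\mu',\theta)$ changes negligibly, and the sweep now costs $\lesssim p'$. ∎

### D.2 Bounds for All Three Models

Let $J_s$ be the information from task $s$ and $T_s=I+\Sigma_q^{1/2}\big(\sum_{j<s}J_j\big)\Sigma_q^{1/2}$. Then $S_s=\Sigma_q^{1/2}T_s^{-1}\Sigma_q^{1/2}$ and
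$$\log(1+\mathrm{tr}(S_sJ_s))\le\log\det T_{s+1}-\log\det T_s.$$
Since $\mathrm{tr}(S_sJ_s)\le\kappa^3$, summing over $s$ gives
$$\sum_{s=1}^m\mathrm{tr}(S_sJ_s)\lesssim1.\tag{11}$$

**The bound $n\sqrt m$.** Use Sample with $m_0=0$. Given the earlier tasks, $\tilde\mu$ and $\mu_*$ are i.i.d. So the expected loss in task $s$ is $\mathbb E[V(\pi_{\tilde\mu},\tilde\mu)-V(\pi_{\tilde\mu},\mu_*)]$.

The Cauchy–Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give
$$|\mathbb E_PY-\mathbb E_QY|^2\le2(\mathbb E_PY^2+\mathbb E_QY^2)\,\mathrm{KL}(P\|Q).$$
We apply this to the total observed reward $Y$, whose second moment is $\lesssim n^2$. W.o.p., $\delta=\mu_*-\tilde\mu$ satisfies $\delta^\top J_s\delta\lesssim\mathrm{tr}(S_sJ_s)$. By Lemma 7(c), the loss is $\lesssim n\sqrt{\mathbb E[\mathrm{tr}(S_sJ_s)]}$. By (11), the total is $\lesssim n\sqrt m$.

This proves all of Theorem 6 when $n<d$. From now on, $n\ge d$.

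**The bound $m^{2/3}$.** Each task solved by Imitate has $J_s\succeq I/(2\kappa)$, so
$$\|S_s\|\le2\kappa/m_0\qquad\text{for }s>m_0.\tag{12}$$
With LazyImitate, the total loss is $\lesssim m_0+m/\sqrt{m_0}$ by Proposition 1. Take $m_0=\lceil m^{2/3}\rceil$.

### D.3 Semi-Bandit

Let $\epsilon=1/(\kappa\rho)$, where $\rho\ge1+\sqrt{2\ell}$. For $\|\delta\|\le\epsilon$, we have $\|\theta-\mu\|\le\rho$ w.o.p. under both $\mu$ and $\mu+\delta$. On this event, the likelihood ratio of $\theta$ satisfies
$$\frac15\le\frac{d\mathbb P_{\mu+\delta}}{d\mathbb P_\mu}\le5,\qquad\Big|\frac{d\mathbb P_{\mu+\delta}}{d\mathbb P_\mu}-1-\delta^\top\Sigma_0^{-1}(\theta-\mu)\Big|\lesssim\|\delta\|^2.\tag{13}$$

**Lemma 8.** *In a semi-bandit with $\|\mu\|\lesssim1$, we have $R^*(\mu)\lesssim1$ and $\|\nabla(\mu)\|\lesssim1$. Moreover, for $\|\delta\|\le\epsilon$,*
$$R(\pi_\mu,\mu+\delta)-R^*(\mu)-\delta^\top\nabla(\mu)\lesssim\|\delta\|^2.$$

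*Proof.* Consider UCB with bonus $\rho/\sqrt j$ for an arm with $j$ pulls. W.o.p., whenever it plays an action with gap at least $y$, some arm in that action has had at most $4d^2\rho^2/y^2$ pulls. So there are $\lesssim1+y^{-2}$ such rounds. Summing over dyadic $y$ bounds the regret by $\lesssim1+1/\max\{\Delta,1/n\}$, where $\Delta$ is the gap between the two best actions.

If $\Delta\le y$, take an arm $k$ on which these two actions differ. Then $\theta_k$ is within $y$ of the value at which $k$ enters the best action, and that value depends only on the other coordinates. A union bound gives $\mathbb P(\Delta\le y)\lesssim y$. Thus $R^*(\mu)\lesssim1$.

Let $\mathcal R(\theta)\ge0$ be the regret of $\pi_\mu$ given $\theta$. By Lemma 7(b), $\nabla(\mu)=\mathbb E_\mu[\mathcal R(\theta)\Sigma_0^{-1}(\theta-\mu)]$. The remaining claims follow from $\mathbb E_\mu[\mathcal R]\lesssim1$ and (13). ∎

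Let $q_k(\mu)$ be the probability that $\pi_\mu$ ever pulls arm $k$ under $\mu$. Set $\beta=1$ in semi-bandits and $\beta=0$ in Gaussian bandits.

**Lemma 9.** *For each $\|\hat\mu\|\lesssim1$, there is a vector $g$ with $\|g\|\lesssim1$ such that, for all $k$ and $\|\mu-\hat\mu\|\le\epsilon$,*
$$|\nabla_k(\mu)-g_k|\lesssim\sqrt{n^\beta q_k(\mu)}+\|\mu-\hat\mu\|.$$

*Proof for $\beta=1$.* Recall that $\nabla_k(\mu)=n\mathbb P_\mu(k\in A_*)-\mathbb E_\mu[N_k]$. Let $B\lesssim1$ bound its absolute value.

If $n\mathbb P_{\hat\mu}(k\in A_*)\ge5(B+2)$, then (13) gives $nq_k(\mu)\ge\mathbb E_\mu[N_k]\ge1$, and we take $g_k=0$.

Otherwise, take $g_k=n\mathbb P_{\hat\mu}(k\in A_*)\lesssim1$. By (13), $|n\mathbb P_\mu(k\in A_*)-g_k|\lesssim\|\mu-\hat\mu\|$. Also, $\mathbb E_\mu[N_k]\lesssim\min\{1,nq_k(\mu)\}\le\sqrt{nq_k(\mu)}$. ∎

The case $\beta=0$ is proved in Appendix D.4.

**The bound $\sqrt{mn^\beta}$.** Use Sample. By (12), we can choose $\sqrt m\le m_0\lesssim\sqrt m$ so that, for $s>m_0$, both $\mu_*$ and $\tilde\mu$ are w.o.p. within $\epsilon/2$ of $\hat\mu_s$. The first $m_0$ tasks lose $\lesssim\sqrt m$.

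In a later task, the expected loss is $\mathbb E[R(\pi_{\tilde\mu},\mu_*)-R^*(\tilde\mu)]$. Given the earlier tasks, $\delta=\mu_*-\tilde\mu$ has mean zero and $g$ is fixed. So we may replace $\nabla(\tilde\mu)$ by $\nabla(\tilde\mu)-g$ when applying Lemma 8. Since $|\delta_k|\lesssim\sqrt{S_{s,kk}}$ w.o.p., Lemma 9 and (12) bound the loss by
$$\lesssim m^{-1/2}+\sum_k\mathbb E\sqrt{n^\beta S_{s,kk}\,q_k(\tilde\mu)}.$$
By (13), arm $k$ is pulled under $\mu_*$ with probability at least $q_k(\tilde\mu)/5$. In that case, $J_{s,kk}\ge1/(\kappa+1)$. The sum over $k$ is therefore $\lesssim\sqrt{n^\beta\,\mathbb E[\mathrm{tr}(S_sJ_s)]}$, and (11) gives a total of $\lesssim\sqrt{mn^\beta}$.

### D.4 Gaussian Bandit

We prove Lemma 9 for $\beta=0$. Probabilities refer to $\pi_\mu$ under $\mu$, and $\mathbb P_t$ is the posterior before round $t$. Idling, if available, is treated as an arm with known mean $0$.

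Let $\theta_{\max}=A_*^\top\theta$. Round $t$ is *bad* if $A_t^\top\theta<\theta_{\max}-\epsilon$. It is *settled* if the posterior of $A_t^\top\theta$ has mass at least $3/4$ within $\epsilon$ of its realized value.

**Structure of the optimal policy.** There is an integer $1\le B\lesssim1$ such that:

1. From any history whose posterior mean has norm $\lesssim1$, the expected number of remaining bad rounds is at most $B$.
2. W.o.p., $\sum_t\mathbb P_t(t\text{ is bad})\le B$.
3. W.o.p., at most $B$ rounds are not settled.

For the first claim, we build a competitor to $\pi_\mu$ from that history. It pulls each arm $\lesssim1$ times, so that w.o.p. all empirical means are accurate to $\epsilon/8$. It discards the arms that are empirically more than $\epsilon/2$ below the leader, and draws substitute means for them from the posterior. Then it runs $\pi_\mu$ from the original history. When $\pi_\mu$ requests a discarded arm, the competitor pulls the leader and reports a reward simulated from the substitute mean.

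The arms are independent under the posterior, so the substitution preserves the joint law of the means and the data. The simulated run is thus distributed as a true run. W.o.p., the competitor earns at least as much as the simulated run in each round, and at least $\epsilon/4$ more in each of its bad rounds. The initial pulls and the rounds cut off at the end cost $\lesssim1$. Since $\pi_\mu$ is optimal, the expected number of bad rounds is at most some $B_0\lesssim1$.

For the second claim, stop the sum if the posterior mean becomes too large, which w.o.p. never happens. By the first claim and Markov's inequality, the sum grows by at least $2B_0$ from any stopping time with conditional probability at most $1/2$. Its terms are at most $1$, so it exceeds $j(2B_0+1)$ with probability at most $2^{-j}$.

The third claim holds because an arm with $j$ pulls has posterior variance at most $1/j$.

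**A threshold for arm $k$.** If $n\le16B$, the case $\beta=1$ suffices. Otherwise, define $\tau$ by $\mathbb P_{\hat\mu}(\theta_k\ge\tau+5\epsilon)=4B/n$. By (3) and the choice of $\epsilon$,
$$\mathbb P(\theta_k\ge\tau+4\epsilon)\ge4B/n,\qquad\mathbb P(\theta_k\ge\tau-\epsilon)\lesssim1/n.\tag{14}$$
Let $\mathcal E$ be the event that $\mathbb P_t(\theta_{\max}<\tau+2\epsilon)\ge1/2$ for some $t\le6B$. We write $q_k=q_k(\mu)$. Two implications hold w.o.p.

*If $\theta_{\max}<\tau$, then $\mathcal E$ occurs.* By claims 2 and 3, some round $t\le6B$ is settled and has $\mathbb P_t(t\text{ is bad})\le1/4$. With posterior probability at least $1/2$, that round is not bad and $A_t^\top\theta<\tau+\epsilon$. Together, these imply $\theta_{\max}<\tau+2\epsilon$.

*If $\theta_{\max}<\tau+2\epsilon$, then $N_k\ge1$.* Otherwise $\theta_k$ keeps its prior throughout the task. By (14), each of at least $n/2$ settled rounds has $\mathbb P_t(t\text{ is bad})\ge3B/n$. This contradicts claim 2.

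Optional stopping and the second implication give
$$\mathbb P(\mathcal E)\le2\,\mathbb P(\theta_{\max}<\tau+2\epsilon)\le2q_k.$$
The event $\mathcal U=\mathcal E\cup\{N_k\ge1\}$ is decided before any observation of arm $k$, so it is independent of $\theta_k$. By (14),
$$n\,\mathbb P(\theta_k\ge\tau-\epsilon,\ \mathcal U)\lesssim q_k.\tag{15}$$

**The gradient.** Write
$$\nabla_k(\mu)=\mathbb E[(n\mathbb 1\{k\in A_*\}-N_k)\mathbb 1_{\mathcal E}]+n\mathbb P(k\in A_*,\ \mathcal E^c)-\mathbb E[N_k\mathbb 1_{\mathcal E^c}].$$

For the first term, condition on the first $6B$ rounds, which determine $\mathcal E$. The posterior is a product of Gaussians with variances at least $1/(\kappa+6B)$, and $\pi_\mu$ is optimal for it. The gradient bound of Lemma 8 applies to the remaining rounds. So the first term has absolute value $\lesssim\mathbb P(\mathcal E)\lesssim q_k$.

On $\mathcal E^c$, we have $\theta_{\max}\ge\tau$ w.o.p. By (15), the second term therefore differs by $\lesssim q_k$ from
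$$b(\mu)=n\,\mathbb P_\mu(k\in A_*,\ \theta_k\ge\tau).$$

In the third term, either $\theta_k\ge\tau-\epsilon$ or every pull of arm $k$ is bad. The former case contributes $\lesssim q_k$ by (15). The latter contributes at most $Bq_k$, by claim 1 applied at the first pull of arm $k$.

Hence $|\nabla_k(\mu)-b(\mu)|\lesssim q_k\le\sqrt{q_k}$. Take $g_k=b(\hat\mu)$, which is $\lesssim1$ by (14). Then (13) gives $|b(\mu)-g_k|\lesssim\|\mu-\hat\mu\|$. This proves Lemma 9 and completes the proof of Theorem 6. ∎
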